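\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\qedb}{\hfill\ensuremath{\square}}
\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\qanita}{{\sf QANITA}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\tO}{\widetilde O}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}_X}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\hx}{\widehat x}

\title{\qanita: Quadratically Less Communication for Distributed\\ Convex Optimization with Entangled Compression}
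\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best accelerated methods with compressed communication upload on the order of $d\sqrt{nL/\epsilon}$ bits to minimize an average of $n$ convex $L$-smooth functions on $\R^d$ to accuracy $\epsilon$. We show that the factor $\sqrt n$ disappears if the machines share quantum entanglement prepared before they see their data. The inputs, the output and all messages remain classical. Our method, \qanita, uses $O(\sqrt{L/\epsilon})$ rounds and $\tO(d\sqrt{L/\epsilon}+nd)$ bits, summed over all machines. For Lipschitz convex problems with $1/\epsilon\le n\le d^2$, we determine the entangled communication complexity to be $\widetilde\Theta(d/\epsilon)$. Every protocol without entanglement needs $\Omega(d\min\{n,1/\epsilon^2\})$ bits, so the advantage is unconditional and up to quadratic. The factor $\sqrt n$ also disappears for strongly convex and nonconvex problems. There are two ingredients. One is a compression scheme that averages $n$ arbitrary vectors to relative error $\sigma$ with $\tO(d/\sigma)$ bits, in place of $d/\sigma^2$. The other is a nested accelerated method that converts this saving into a cost per step independent of $n$, up to logarithms.
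\end{abstract}

\section{Introduction}

Training a model on data held by $n$ machines usually amounts to solving
\begin{equation}\label{eq:prob}
\min_{x\in X}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad X:=\{x\in\R^d:\n{x}\le R\},
\end{equation}
where only machine $i$ knows $f_i$. This includes unconstrained problems with a minimizer within distance $R$ of the starting point. Fix a minimizer $x^*$ of \eqref{eq:prob}.

\begin{definition}
An \emph{$\epsilon$-solution} is a random point $\hx\in X$ with $\E[f(\hx)]-f(x^*)\le\epsilon$.
\end{definition}

We study how many bits the machines must upload, in total, for a server to find an $\epsilon$-solution. Let $L$ be the smoothness constant of the $f_i$, and let $\zeta^2$ bound $\frac1n\sum_i\ns{\nabla f_i(x^*)}$. Our bounds are expressed through
\begin{equation}\label{eq:TS}
T:=\sqrt{LR^2/\epsilon},\qquad S:=\zeta R/\epsilon .
\end{equation}
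Here $T$ is the iteration count of Nesterov's method \citep{nesterov}, and $S$ measures heterogeneity relative to the target accuracy.

\subsection{Methods with compressed communication}

An unbiased compressor with variance parameter $\omega$ sends about $d/(1+\omega)$ numbers per vector \citep{qsgd,diana}. Averaging $n$ independently compressed vectors gives relative variance $\sigma^2=\omega/n$. Relative error $\sigma$ in the average therefore costs about $d/\sigma^2$ numbers in total, until the cost reaches $nd$. Correlating the compressors through shared randomness helps when the vectors are similar \citep{permk,corrquant}, but does not change this law in the worst case.

\subsection{Methods with acceleration}

Compression was combined with acceleration by \alg{ADIANA} \citep{adiana} for strongly convex problems. \citet{canita} did so for general convex problems with \alg{CANITA}, which builds on \alg{ANITA} \citep{anita}. The leading term of its round complexity stays $O(T)$ for $\omega\le n^{1/3}$. \citet{he} extended this range to $\omega\le\sqrt n$, which gives a total cost with leading term $d\sqrt n\,T$. They also showed that this term is optimal among linear-span methods with independent unbiased compressors.

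\subsection{Can many machines be as cheap as one?}

A single machine reporting one gradient per step uploads about $dT$ numbers. The methods above pay an extra factor of at least $\sqrt n$, and the lower bound of \citep{he} says that removing it takes a different kind of compression.

\begin{quote}\emph{Is there a way to coordinate the compressors so that an accelerated step costs the whole network about as much as one gradient costs one machine? We show that shared entanglement provides one.}\end{quote}

Quantum communication has been studied for linear regression \citep{montanaro}, for learning with distributed quantum circuits \citep{gilboa}, for finite-field sums \citep{yao}, and for all-reduce \citep{allreduce}. Multipartite entanglement gives exponential savings for a multiparty hidden matching problem \citep{chakraborty}. We know of no earlier polynomial saving in communication for the general problem \eqref{eq:prob} with a classical vector as output. The situation for oracle complexity is different: quantum queries give no speedup for Lipschitz convex optimization in high dimension \citep{garg}.

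\begin{table}[t]
\centering\small
\caption{Total uploaded bits for smooth convex problems, with $T,S$ from \eqref{eq:TS}. The first three rows multiply the round bounds stated in \citep{he} by $nd/(1+\omega)$. The \qanita row assumes $n\le d^2$.}
\label{tab}
\vspace{1mm}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|}\hline
\bf Result & \bf Total bits & \bf Remark\\\hline
\alg{CANITA} \citep{canita}, $\omega=n^{1/3}$ & $\tO(dn^{2/3}T+ndT^{2/3})$ & independent compressors\\\hline
\alg{ADIANA} \citep{adiana,he}, $\omega=\sqrt n$ & $\tO(d\sqrt n\,T+ndT^{2/3})$ & independent compressors\\\hline
Lower bound \citep{he} & $\widetilde\Omega(d\sqrt n\,T)$ & same, linear-span methods\\\hline
Lower bound, Theorem~\ref{thm:lower}(b) & $\Omega(d\min\{n,S^2\})$ & all classical protocols\\\hline\hline
\qanita, Theorem~\ref{thm:detail} & $\tO(dT+d\min\{n,S\})$ & entangled compressors\\\hline
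Lower bound, Theorem~\ref{thm:lower}(a) & $\Omega(d\min\{n,S\})$ & all entangled protocols\\\hline
\end{tabular}
\end{table}

\section{Summary of Contributions}

We propose \qanita (Algorithm~\ref{alg}) together with an entangled compression scheme (Theorem~\ref{thm:agg}). All our communication upper bounds assume $n\le d^2$.

\subsection{An accelerated rate with no price for many machines}

\qanita finds an $\epsilon$-solution in $O(T)$ rounds with
\[
\tO\big(dT+d\min\{n,S\}\big)
\]
uploaded bits; see Table~\ref{tab}. The second term is the cost of averaging one gradient to error $\epsilon/R$. Apart from that term, the average message has $\tO(d/n)$ bits. Compression by a factor of nearly $n$ thus leaves the accelerated rate intact, compared with $n^{1/3}$ in \citep{canita} and $n^{1/2}$ in \citep{he}. Theorem~\ref{thm:ext} removes the same factor $\sqrt n$ from the strongly convex bound of \citep{he} and from the nonconvex bound of \alg{MARINA} \citep{marina}.

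\subsection{Optimality and an unconditional quadratic advantage}

Suppose that $n\ge T$ and $\zeta\ge\sqrt{L\epsilon}$, which means $T\le\min\{n,S\}$. Then our upper and lower bounds meet, and the entangled complexity is $\widetilde\Theta(d\min\{n,S\})$. In this regime the entire optimization is as cheap as averaging a single gradient.

For convex $G$-Lipschitz functions and $n\ge(GR/\epsilon)^2$, the complexity is
\[
\widetilde\Theta\Big(d\,\frac{GR}{\epsilon}\Big)\ \text{ with entanglement},\qquad
\Omega\Big(d\,\frac{G^2R^2}{\epsilon^2}\Big)\ \text{ without it}.
\]
Both lower bounds allow arbitrary interaction and arbitrary local computation. For $n=10^6$ and $GR/\epsilon=10^3$, the two orders are $10^3d$ and $10^6d$. This comparison is asymptotic and omits constants and logarithms.

\subsection{Proof technique}

The machines add their vectors to Gaussian noise that nearly cancels in the sum. The noise is stored as a wave function, the square root of its density. This state and estimator come from distributed quantum sensing \citep{zhuang}. We observe that each machine's share is concentrated on a subspace of small dimension, even after the machine adds its vector. The share can therefore be compressed in the manner of \citet{schumacher} and teleported, without disturbing the cancellation. The resulting cost $d/\sigma$ resembles the query cost of tomography with a state-preparation unitary \citep{tomography}, but takes only two rounds.

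The cost $d/\sigma$ lets us afford error $2^{-l}$ once every $2^l$ steps, for all $l$ at the same time. We design an accelerated method that needs just this schedule of accuracies.

\section{Preliminaries}

Norms are Euclidean, and $\proj$ is the projection onto $X$. A tilde hides factors polylogarithmic in the problem parameters.

\subsection{Assumptions about communication and compression}

In each round, the server broadcasts classical data and specifies how many bits each machine should return. The machines then reply with that many classical bits. At the end, the server outputs $\hx$. The \emph{cost} is the worst-case total length of all replies. As in \citep{canita,he}, broadcasts and local computation are not charged.

A \emph{classical} protocol may use shared and private randomness. In an \emph{entangled} protocol, the machines and the server also hold parts of a joint quantum state that does not depend on the inputs. Each party may operate on and measure its own part. We use three standard facts \citep{nielsen}.
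\begin{enumerate}
\item[(Q1)] Teleportation transfers a register of dimension $N$, preserving its entanglement with other registers, using $2\lceil\log_2N\rceil$ classical bits and shared entanglement.
\item[(Q2)] Any measurement on unit vectors $\Psi$ and $\Psi'$ gives outcome distributions within total variation distance $\sqrt{1-|\inner{\Psi}{\Psi'}|^2}$.
\item[(Q3)] If a set of parties sends nothing to the others, its operations do not affect the joint distribution of the others' outcomes.
\end{enumerate}

We describe compression by its effect on the average. Write $\M(v_i)$ for $\M(v_1,\dots,v_n)$, and let $\bar v:=\frac1n\sum_iv_i$.

\begin{definition}[Aggregator]\label{def:agg}
A randomized map $\M_\sigma:(\R^d)^n\to\R^d$ is a \emph{$\sigma$-aggregator with floor $\nu>0$} if, for all inputs,
\begin{equation}\label{eq:agg}
\E[\M_\sigma(v_i)]=\bar v,\qquad
\E\ns{\M_\sigma(v_i)-\bar v}\le\sigma^2\Big(\frac1n\sum_{i=1}^n\ns{v_i}+\nu^2\Big).
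\end{equation}
\end{definition}

For example, averaging independent unbiased compressors gives $\sigma^2=\omega/n$. The floor makes finite encodings possible and enters the cost only through a logarithm.

\subsection{Assumptions about the functions}

\begin{assumption}\label{asp}
Each $f_i:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $\frac1n\sum_i\ns{\nabla f_i(x^*)}\le\zeta^2$.
\end{assumption}

The bound $\zeta$ may be very loose. Once $S\ge n$, it affects only logarithmic factors. We will repeatedly use the standard consequence of smoothness and convexity
\begin{equation}\label{eq:Y}
Y(x,y):=\frac1n\sum_{i=1}^n\ns{\nabla f_i(x)-\nabla f_i(y)}
\le2L\big(f(x)-f(y)-\inner{\nabla f(y)}{x-y}\big).
\end{equation}

\section{The \qanita Algorithm}

\begin{algorithm}[t]
\caption{\qanita}\label{alg}
\begin{algorithmic}[1]
\REQUIRE integer $J\ge1$; constants $L,R,\zeta$; aggregators with floor $\nu=LR\,4^{-J}$
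\STATE $\lambda=\frac1{2J+2}$, \quad $\sigma_l=\lambda2^{-l}$, \quad $\tau=\lambda\min\{2^{-J},\nu/\zeta\}$
\STATE $A=\frac1{128L}$, \quad $x=z=\proj\big(-A\,\M_\tau(\nabla f_i(0))\big)$
\FOR{$j=0,\dots,J$}
\STATE $h=\M_\tau(\nabla f_i(x))$
\STATE $(A,x,z)=\Block_j\big((A,x,z),h\big)$, with stepsize $a=a_j:=\frac{2^j}{16L}$ throughout the recursion
\ENDFOR
\STATE {\bf output} $\hx=x$
\vspace{2mm}
\STATE {\bf procedure} $\Block_l(s,h)$, where $s=(A,x,z)$:
\IF{$l=0$}
\STATE $A'=A+a$, \quad $y=(Ax+az)/A'$
\STATE $g=h+\M_{\sigma_0}\big(\nabla f_i(y)-\nabla f_i(x)\big)$
\STATE $z'=\proj(z-ag)$, \quad $x'=(Ax+az')/A'$
\ELSE
\STATE $s_1=(A_1,x_1,z_1)=\Block_{l-1}(s,h)$
\STATE $h_1=h+\M_{\sigma_l}\big(\nabla f_i(x_1)-\nabla f_i(x)\big)$
\STATE $(A',x',z')=\Block_{l-1}(s_1,h_1)$
\ENDIF
\STATE $A^+=(1-\lambda)A'+\lambda A$, \quad $x^+=\frac{(1-\lambda)A'x'+\lambda Ax}{A^+}$, \quad $z^+=(1-\lambda)z'+\lambda z$ \label{line:mix}
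\STATE {\bf return} $s^+=(A^+,x^+,z^+)$
\end{algorithmic}
\end{algorithm}

\subsection{\qanita: description of the method}

The server keeps a state $s=(A,x,z)$ consisting of a weight, an approximate solution and a momentum point. A block receives a state and an estimate $h$ of $\nabla f(x)$. A block of level $0$ takes one accelerated step of the form used in \citep{auslender}. A block of level $l\ge1$ runs two blocks of level $l-1$ and updates $h$ between them with accuracy $\sigma_l$.

Every block ends by moving a fraction $\lambda$ of the way back to its initial state (Line~\ref{line:mix}). All points stay in $X$. Each call to an aggregator uses fresh randomness.

\subsection{\qanita vs existing methods}

\alg{CANITA}, like \alg{Katyusha} \citep{katyusha}, pulls its iterates toward one anchor point. A rough count shows why we use more. Refreshing an accurate anchor gradient every $k$ steps costs $nd/k$ per step, and retaining full acceleration calls for variance $1/k$ in between. Even with our aggregator, the cost per step would be $nd/k+d\sqrt k\ge dn^{1/3}$.

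\qanita keeps one inexact anchor at every dyadic scale. Nested anchors appear in nonconvex variance reduction \citep{snvrg}, and Line~\ref{line:mix} is a nested, weighted form of the \alg{Lookahead} step \citep{lookahead}. The difficulty here is that an anchor's error is reused for many accelerated steps and becomes correlated with the iterates. The Jensen gap created by Line~\ref{line:mix} pays for both the error and this correlation.

\section{Convergence Results for the \qanita Algorithm}

\subsection{Generic convergence result}

The first theorem holds for any aggregators and involves no quantum mechanics.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp}, Algorithm~\ref{alg} with aggregators satisfying \eqref{eq:agg} returns $\hx\in X$ with
\[
\E[f(\hx)]-f(x^*)\le\frac{64LR^2}{4^J}.
\]
It makes fewer than $2^{J+2}$ aggregator calls. Of these, $J+2$ are the calls with parameter $\tau$, and at most $2^{J+1-l}$ are calls with parameter $\sigma_l$, for $0\le l\le J$.
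\end{theorem}

The proof is in Appendix~\ref{app:main}. If a call costs $d\min\{n,\sigma^{-2}\}$, the level with $2^l\approx\sqrt n$ dominates and gives the familiar $\tO(d\sqrt n\,T)$. If a call costs $d/\sigma$, every level costs $\tO(dT)$.

\subsection{Detailed convergence result}

Entanglement achieves the second of these costs.

\begin{theorem}[Entangled compression]\label{thm:agg}
Let $n\le d^2$, $\sigma\in(0,\frac14]$, $\delta\in(0,1)$ and $U\ge\nu>0$. There are a $\sigma$-aggregator $\M_\sigma$ with floor $\nu$ and an entangled protocol with at most two rounds and cost
\[
O\Big(d\min\Big\{n,\frac1\sigma\Big\}\log^2\frac{ndU}{\sigma\nu\delta}\Big)
\]
such that, whenever $\max_i\n{v_i}\le U$, the server's output is within total variation distance $\delta$ of $\M_\sigma(v_i)$.
\end{theorem}

The proof is in Appendix~\ref{app:agg}. Combining the two theorems gives our main result.

\begin{theorem}\label{thm:detail}
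Suppose that Assumption~\ref{asp} holds, $n\le d^2$ and $\epsilon\le LR^2$. Then \qanita with entangled compression finds an $\epsilon$-solution in $O(T)$ rounds, with $O(T)$ gradient evaluations per machine, at cost
\[
O\Big(d\,\big(T+\min\{n,S\}\big)\log^4\big(2ndT(1+S)\big)\Big).
\]
\end{theorem}

\begin{theorem}[Other function classes]\label{thm:ext}
Let $n\le d^2$. Entangled protocols achieve the following.
\begin{enumerate}
\item[(a)] If every $f_i$ is convex and $G$-Lipschitz and $\epsilon\le GR$, an $\epsilon$-solution takes $O(GR/\epsilon)$ rounds and costs $\tO(dGR/\epsilon)$.
\item[(b)] Suppose that Assumption~\ref{asp} holds, $f$ is $\mu$-strongly convex, $\nabla f(x^*)=0$ and $\epsilon<\mu R^2$. A point $\hx\in\R^d$ with $f(\hx)-f(x^*)\le\epsilon$ is found with probability at least $2/3$ at cost $\tO\big(d\sqrt{L/\mu}+d\min\{n,\zeta/\sqrt{\mu\epsilon}\}\big)$.
\item[(c)] Let every $f_i$ be $L$-smooth but possibly nonconvex. Suppose that $f(0)-\inf_{\R^d}f\le\Delta$, $\frac1n\sum_i\ns{\nabla f_i(0)}\le\zeta^2$ and $\epsilon^2\le L\Delta$. A point $\hx\in\R^d$ with $\E\n{\nabla f(\hx)}\le\epsilon$ is found at cost $\tO\big(dL\Delta/\epsilon^2+d\min\{n,\zeta/\epsilon\}\big)$.
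\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:detail}. In part (a), the machines evaluate their local proximal maps.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge100$ and $S=\zeta R/\epsilon\ge64$. Suppose a protocol finds an $\epsilon$-solution whenever all $f_i$ are linear with $\n{\nabla f_i}\le\zeta$.
\begin{enumerate}
\item[(a)] If the protocol is entangled, its cost is $\Omega(d\min\{n,S\})$.
\item[(b)] If the protocol is classical, its cost is $\Omega(d\min\{n,S^2\})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) uses the standard device of guessing a party's messages. Bounds of type (b) are well known in distributed estimation \citep{braverman}, and we include a short proof for our exact model.

These linear instances satisfy Assumption~\ref{asp} for every $L$, and they are $\zeta$-Lipschitz. Hence, up to logarithms, Theorem~\ref{thm:detail} is optimal when $T\le\min\{n,S\}$, and Theorem~\ref{thm:ext}(a) is optimal when $n\ge GR/\epsilon$. Theorem~\ref{thm:agg} is also optimal up to logarithms, because an estimate of the average gradient with error $\epsilon/(2R)$ solves a linear instance.

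\section{Conclusion}

With shared entanglement, an accelerated step costs a network of $n$ machines about as many uploaded bits as one gradient costs one machine. With many heterogeneous machines the resulting method is optimal up to logarithms, and it can be quadratically better than every classical protocol.

The result has limits. It does not improve classical algorithms, and it assumes noiseless quantum operations. It bounds the total upload, so a machine with unusually large gradient differences sends more than the average. Finally, we have not shown that the term $dT$ is necessary when $T>\min\{n,S\}$. We leave this open, in particular for two machines.

\appendix

\section{Missing Proof for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Three lemmas}\label{app:lemmas}

Fix an arbitrary comparison point $u\in X$, a stepsize $a>0$ and $\lambda\in(0,\frac14]$. For states $s=(A,x,z)$ and $s'=(A',x',z')$ with $A'>A$, define
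\begin{align*}
\Phi(s)&:=A\big(f(x)-f(u)\big)+\tfrac12\ns{z-u},\qquad
b(s,s'):=\frac{A'x'-Ax}{A'-A}-z,\\
\D(s,s')&:=\lambda\Big(a^2Y(x,x')+\tfrac12\ns{z'-z}+\tfrac14\ns{b(s,s')}\Big).
\end{align*}
The three lemmas concern a block whose input satisfies $x,z\in X$ and $A\ge2La^2$. They use only convexity and $L$-smoothness of the $f_i$. We write $s'$ for the state just before Line~\ref{line:mix} and $s^+$ for the returned state. Expectations are conditional on the input of the block. The proofs are in Appendix~\ref{app:lemmaproofs}.

The first lemma treats one accelerated step.

\begin{lemma}\label{lem:step}
If $l=0$ and $h=\nabla f(x)$, then $\E\big[\Phi(s')+\frac\lambda3\ns{b(s,s')}\big]\le\Phi(s)+\lambda a^2\nu^2$.
\end{lemma}

The second quantifies the gain from moving back.

\begin{lemma}\label{lem:mix}
At every level, $b(s,s^+)=b(s,s')$ and
\[
\Phi(s^+)+\D(s,s^+)\le(1-\lambda)\Big(\Phi(s')+\tfrac\lambda3\ns{b(s,s')}\Big)+\lambda\Phi(s).
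\]
\end{lemma}

The third is the key estimate. The coefficients in $\D$ do not deteriorate with the level.

\begin{lemma}\label{lem:block}
Let $h$ be arbitrary, $e:=h-\nabla f(x)$ and $s^+=\Block_l(s,h)$. Then $A^+=A+\alpha_l$, where $\alpha_l:=(1-\lambda)^{l+1}2^la$, and
\begin{equation}\label{eq:block}
\E\Big[\Phi(s^+)+\D(s,s^+)+\alpha_l\inner{e}{z-u+b(s,s^+)}\Big]\le\Phi(s)+(2^{l+1}-1)\lambda a^2\nu^2 .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $u=x^*$. Let $(A^j,x^j,z^j)$ be the state before iteration $j$ of the outer loop, and let $\Phi^j\ge0$ be its potential. We have $A^0=2La_0^2$. Since $(1-\lambda)^{j+1}\ge\frac12$ for $j\le J$, iteration $j$ increases the weight by an amount $\alpha$ with
\[
2La_{j+1}^2=\frac{4^j}{32L}\le\alpha\le\frac{4^j}{16L}.
\]
Thus $A^j\ge2La_j^2=4^j/(128L)$ for all $j\le J+1$, and Lemma~\ref{lem:block} applies in every iteration.

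\paragraph{Initialization.} Let $h=\nabla f(0)+e$ be the first estimate. Smoothness, convexity and the optimality condition of the projection give
\begin{align*}
f(x^0)-f(x^*)&\le\inner{\nabla f(0)}{x^0-x^*}+\tfrac L2\ns{x^0},\\
A^0\inner{h}{x^0-x^*}&\le\tfrac12\ns{x^*}-\tfrac12\ns{x^0-x^*}-\tfrac12\ns{x^0}.
\end{align*}
Hence $\Phi^0\le\frac12R^2-\frac14\ns{x^0}-A^0\inner{e}{x^0-x^*}$. We have $\E e=0$ and $\E\ns e\le\tau^2(2\zeta^2+2L^2R^2+\nu^2)\le5L^2R^2$. Young's inequality yields
\[
\E\Phi^0\le\tfrac12R^2+(A^0)^2\,\E\ns e\le\tfrac34R^2 .
\]

\paragraph{One outer iteration.} Condition on the state before iteration $j$, and let $e=h-\nabla f(x^j)$. Optimality of $x^*$ and \eqref{eq:Y} give $Y(x^j,x^*)\le2L(f(x^j)-f(x^*))\le2L\Phi^j/A^j$. Therefore
\[
\E e=0,\qquad \E\ns e\le\tau^2\big(2\zeta^2+\nu^2+4L\Phi^j/A^j\big).
\]
In \eqref{eq:block}, the term $\inner{e}{z^j-x^*}$ has mean zero, and $\alpha|\inner eb|\le\frac\lambda4\ns b+\frac{\alpha^2}\lambda\ns e$. It follows that
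\[
\E\Phi^{j+1}\le\Phi^j+\frac{\alpha^2}{\lambda}\E\ns e+2^{j+1}\lambda a_j^2\nu^2
\le\big(1+2\lambda4^{j-J}\big)\Phi^j+\frac{5\lambda}{256}\,16^{j-J}R^2 .
\]
The last step uses the bounds on $\alpha$ and $A^j$, together with $\tau\le\lambda2^{-J}$, $\tau\zeta\le\lambda\nu$ and $\nu=LR4^{-J}$.

\paragraph{Summing up.} The product of the factors $1+2\lambda4^{j-J}$ is at most $e^{8\lambda/3}<2$, and the additive terms sum to at most $R^2/4$. So $\E\Phi^{J+1}\le2R^2$. Dividing by $A^{J+1}\ge4^J/(32L)$ proves the error bound.

Iteration $j$ makes one call with parameter $\tau$, and $2^{j-l}$ calls with parameter $\sigma_l$ for each $l\le j$. Summing over $j$ and adding the initial call gives the stated counts. \qedb

\section{Missing Proof for Theorem~\ref{thm:agg}}\label{app:agg}

A state of finitely many real variables is a unit vector $\Psi$ in $L^2$. Measuring all the variables returns a sample from the density $|\Psi|^2$. The Hermite functions
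\[
\phi_k(q)=(2\pi)^{-1/4}(k!)^{-1/2}\mathrm{He}_k(q)\,e^{-q^2/4},\qquad k\ge0,
\]
form an orthonormal basis of $L^2(\R)$. We call the outcome of measuring a variable in this basis its \emph{degree}; in optics it is the photon number. The next lemma is proved in Appendix~\ref{app:lemmaproofs}.

\begin{lemma}\label{lem:photon}
Let $p$ be the density of $\mathcal N(\mu,\Sigma)$ on $\R^m$. Suppose that $V:=\Sigma_{ii}\in[\frac12,1]$ and $W:=(\Sigma^{-1})_{ii}\in[1,2]$. In the state $\sqrt p$, the degree $N$ of variable $i$ satisfies
\[
\E\,2^N\le\exp\Big(\frac{W-1}2+\frac{\mu_i^2}4\Big).
\]
\end{lemma}

Put $\Lambda=\log\frac{ndU}{\sigma\nu\delta}$ and $\eta=\sigma/4$. In the protocol, a machine whose vector has norm above $U$ replaces it by zero. The cost bound then holds on every input.

\paragraph{The case $n\le1/\eta$.} Each machine rounds every coordinate randomly and without bias to the grid $\frac{\sigma\nu}{\sqrt d}\mathbb Z$, and the server averages. The variance is at most $\sigma^2\nu^2$ and the cost is $O(nd\Lambda)$, as required. From now on, assume $n>1/\eta$.

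\paragraph{Step 1: sampling and scales.} Let $m=\min\{n,\lceil\eta^{-2}\rceil\}$, so that $m\ge1/\eta\ge16$. A uniformly random set $I$ of $m$ machines is chosen in advance. Its average $\bar v_I$ is unbiased for $\bar v$, with variance at most $\frac{\eta^2}n\sum_i\ns{v_i}$. (The variance is zero if $m=n$.)

In the first round, each $i\in I$ sends the least $r_i\in\{\nu,2\nu,4\nu,\dots\}$ with $r_i\ge\n{v_i}$. This takes $O(\Lambda)$ bits, and $r_i^2\le4\ns{v_i}+\nu^2$. The server announces
\[
\rho^2=\frac1m\sum_{i\in I}r_i^2,\qquad\gamma=\sqrt{\frac{d}{m\eta\rho^2}} .
\]

\paragraph{Step 2: the shared state and the ideal output.} Define the $m\times m$ matrix
\[
\Sigma=\mathrm{Id}-\frac{1-\eta}m\mathbf 1\mathbf 1^\top,
\qquad\text{so that}\qquad
\Sigma^{-1}=\mathrm{Id}+\frac{\eta^{-1}-1}m\mathbf 1\mathbf 1^\top,
\qquad \mathbf 1^\top\Sigma\mathbf 1=m\eta .
\]
Let $p_0$ be the density of $\mathcal N(0,\Sigma)$. The machines in $I$ share the state $\prod_{c=1}^d\sqrt{p_0(q_{\cdot c})}$ of the variables $(q_{ic})$, with machine $i$ holding $q_i=(q_{i1},\dots,q_{id})$. This state does not depend on the inputs.

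Machine $i$ translates $q_i$ by $\gamma v_i$, which is a local unitary operation. The joint state becomes
\[
\Psi(q)=\prod_{c=1}^d\sqrt{p_0(q_{\cdot c}-\gamma v_{\cdot c})}.
\]
If the server held all of $\Psi$, it could measure $q$ and output
\begin{equation}\label{eq:ideal}
\M_\sigma(v_i):=\frac1{m\gamma}\sum_{i\in I}q_i\ \sim\ \mathcal N\Big(\bar v_I,\ \frac{\eta^2\rho^2}{d}\,\mathrm{Id}\Big)\qquad\text{given }I.
\end{equation}
This defines the aggregator. It is unbiased, and its variance is at most $\eta^2(\frac5n\sum_i\ns{v_i}+\nu^2)$, so \eqref{eq:agg} holds. It remains to move $\Psi$ to the server cheaply.

\paragraph{Step 3: each share has low degree.} The diagonal entries of $\Sigma$ lie in $[\frac12,1]$. Those of $\Sigma^{-1}$ lie in $[1,1+\frac1{m\eta}]\subseteq[1,2]$. Let $N_i$ be the sum of the degrees of the $d$ variables of machine $i$. These degrees are independent, because $\Psi$ is a product over $c$. By Lemma~\ref{lem:photon},
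\[
\E\,2^{N_i}\le\exp\Big(\frac d{2m\eta}+\frac{\gamma^2\ns{v_i}}4\Big)\le2^{\frac d{m\eta}(1+r_i^2/\rho^2)} .
\]
Both the server and machine $i$ can compute
\[
K_i=\Big\lceil\frac d{m\eta}\Big(1+\frac{r_i^2}{\rho^2}\Big)+\log_2\frac{4m}{\delta^2}\Big\rceil .
\]
Let $P_i$ project the share of machine $i$ onto the span of the products $\phi_{k_1}\otimes\dots\otimes\phi_{k_d}$ with $\sum_ck_c\le K_i$. By Markov's inequality, $\ns{\Psi-P_i\Psi}\le\delta^2/(4m)$. The $P_i$ commute, so their product $P$ is a projection with
\begin{equation}\label{eq:tail}
\ns{\Psi-P\Psi}\le\delta^2/4 .
\end{equation}

\paragraph{Step 4: compression and teleportation.} Machine $i$ performs the two-outcome measurement $\{P_i,\mathrm{Id}-P_i\}$; it does not measure $N_i$ itself. On the second outcome it replaces its share by $\phi_0^{\otimes d}$. The share now lies in a known space of dimension $\binom{d+K_i}{K_i}\le(d+1)^{K_i}$. In the second round, the machine teleports it to the server by (Q1). The server embeds each share back into $L^2(\R^d)$, measures $q$, and outputs $\frac1{m\gamma}\sum_{i\in I}q_i$.

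By \eqref{eq:tail}, all machines see the first outcome with probability at least $1-\delta^2/4$. The server then holds $P\Psi/\n{P\Psi}$, whose squared overlap with $\Psi$ is at least $1-\delta^2/4$. By (Q2), the output is within total variation distance $\delta^2/4+\delta/2\le\delta$ of \eqref{eq:ideal}.

Finally, $\sum_{i\in I}K_i\le2d/\eta+O(m\Lambda)$, and $m\le\min\{n,2\eta^{-2}\}\le\sqrt{2n}/\eta\le2d/\eta$. The two rounds therefore cost $O\big(m\Lambda+\sum_iK_i\log(d+1)\big)=O(d\Lambda^2/\sigma)$ bits. \qedb

\section{Missing Proofs for Theorems~\ref{thm:detail} and~\ref{thm:ext}}\label{app:detail}

\subsection{Proof of Theorem~\ref{thm:detail}}

Take the least $J$ with $64LR^24^{-J}\le\epsilon/2$. Then $2^J=\Theta(T)$ and $\zeta/\nu=O(S)$. Every vector passed to an aggregator is a gradient, or a difference of gradients, at points of $X$. Its norm is therefore at most $U:=\sqrt n\,\zeta+2LR$.

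Implement each call by Theorem~\ref{thm:agg}, with a fresh shared state and $\delta=\epsilon/(2^{J+4}RU)$. Coupling the calls one after another shows that the output is within total variation distance $2^{J+2}\delta$ of the output analyzed in Theorem~\ref{thm:main}. Since $0\le f-f(x^*)\le2RU$ on $X$, the expected error is at most $\epsilon/2+2^{J+3}\delta RU=\epsilon$.

Each call takes at most two rounds and two gradient evaluations per machine. Let $\Lambda=\log(2ndT(1+S))$. Both $J$ and the logarithm in Theorem~\ref{thm:agg} are $O(\Lambda)$. The total cost is thus $O(d\Lambda^2)$ times
\[
\sum_{l=0}^J\frac{2^{J+1-l}}{\sigma_l}+(J+2)\min\Big\{n,\frac1\tau\Big\}
=O\Big(J^2\big(T+\min\{n,S\}\big)\Big),
\]
where we used $1/\tau\le(2^J+\zeta/\nu)/\lambda$. \qedb

\subsection{Proof of Theorem~\ref{thm:ext}}

\paragraph{(a)} Set $L=G^2/\epsilon$ and replace $f_i$ by its Moreau envelope $\min_y\{f_i(y)+\frac L2\ns{y-x}\}$. The envelope is convex, $L$-smooth and $G$-Lipschitz, and it lies between $f_i-\epsilon/2$ and $f_i$. Apply Theorem~\ref{thm:detail} with accuracy $\epsilon/2$ and $\zeta=G$. Both $T$ and $S$ are $O(GR/\epsilon)$.

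\paragraph{(b)} Let $M=\lceil\log_4(\mu R^2/\epsilon)\rceil$. For $r=0,\dots,M-1$, apply Theorem~\ref{thm:detail} with accuracy $\mu R_r^2/(24M)$ on the ball of radius $R_r=2^{-r}R$ around the previous output, starting from the origin.

Suppose this ball contains $x^*$. By Markov's inequality, the error is at most $\mu R_r^2/8$ except with probability $1/(3M)$. Strong convexity then puts $x^*$ in the next ball. So all stages succeed with probability at least $2/3$, and in that case the last error is at most $\epsilon$. Since $R_r\ge\sqrt{\epsilon/\mu}$, every stage has $T=\sqrt{24ML/\mu}$ and $S\le24M\zeta/\sqrt{\mu\epsilon}$.

\paragraph{(c)} Take the least $J$ with $2^J\ge8L\Delta/\epsilon^2$. Define $\lambda$ and $\sigma_l$ as in Algorithm~\ref{alg}, and let $\nu=\epsilon/4$ and $\tau=\lambda\min\{1,\nu/\zeta\}$. Start from $x^0=0$ and $g^0=\M_\tau(\nabla f_i(0))$. For $1\le t<2^J$, let $2^l$ be the largest power of two dividing $t$, and set
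\[
x^t=x^{t-1}-\frac\nu L\,\frac{g^{t-1}}{\n{g^{t-1}}},\qquad
g^t=g^{t-2^l}+\M_{\sigma_l}\big(\nabla f_i(x^t)-\nabla f_i(x^{t-2^l})\big),
\]
with $0/0=0$. Define $x^{2^J}$ by the same rule.

The differences have norm at most $2^l\nu$, so every call has variance at most $2\lambda^2\nu^2$. The error $e^t=g^t-\nabla f(x^t)$ is a sum of at most $J+1$ martingale differences. Hence $\E\ns{e^t}\le\lambda\nu^2$ and $\E\n{e^t}\le\epsilon/8$. Smoothness gives
\[
f(x^{t+1})\le f(x^t)-\frac\nu L\Big(\n{\nabla f(x^t)}-2\n{e^t}-\frac\nu2\Big).
\]
For a uniformly random $t<2^J$, it follows that $\E\n{\nabla f(x^t)}\le L\Delta/(\nu2^J)+3\epsilon/8\le7\epsilon/8$.

All gradients and differences involved have norm at most $U=\sqrt n\,\zeta+2^J\nu$. Implementing the $2^J$ calls with $\delta=\epsilon/(2^{J+3}U)$ adds at most $\epsilon/8$ to the expectation. At most $2^{J-l}$ calls have parameter $\sigma_l$, so the cost is $\tO(d2^J+d\min\{n,1/\tau\})$. \qedb

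\section{Missing Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Let $B$ be the cost. Form $k\le n$ disjoint groups of $\lfloor n/k\rfloor$ machines. Give every machine in group $j$ the function $-\zeta\inner{\theta_j}{x}/\sqrt d$, where $\theta_j\in\{\pm1\}^d$. Give any remaining machines the zero function. With $w=\sum_j\theta_j$ and $\beta=\zeta\lfloor n/k\rfloor/n\ge\zeta/(2k)$, we have
\begin{equation}\label{eq:gap}
f(\hx)-f(x^*)=\frac\beta{\sqrt d}\big(R\n w-\inner w\hx\big).
\end{equation}

\paragraph{(a)} Let $k$ be the largest odd integer not exceeding $\min\{n,S/64\}$. Independently for each coordinate $c$, draw $(\theta_{1c},\dots,\theta_{kc})$ uniformly among the sign vectors with sum $\pm1$. Then $w\in\{\pm1\}^d$.

Call a run \emph{good} if the signs of $\hx$ differ from $w$ in at most $d/8$ coordinates, counting zero as positive. In any other run, $\inner w\hx\le R\sqrt{7d/8}$, so \eqref{eq:gap} is at least $\beta R/16\ge2\epsilon$. Hence $\Pr[\text{good}]\ge\frac12$.

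Fix a group $j$, and let $B_j$ be the number of bits it sends. Consider a modified experiment. The group still hears the broadcasts and computes its replies, but keeps them private. The server uses fresh uniform bits in their place, and aborts if it needs more than $2B/k$ of them. Each substituted bit equals the private one with probability $\frac12$, whatever happened earlier. When all of them agree, the run is a run of the original protocol. Therefore
\begin{equation}\label{eq:guess}
\Pr\nolimits_{\rm mod}[\text{good}]\ge2^{-2B/k}\Pr[\text{good and }B_j\le2B/k].
\end{equation}

By (Q3), the output of the modified experiment is independent of $\theta_j$ given the other inputs. Call a coordinate $c$ \emph{pivotal} if $\sum_{j'\ne j}\theta_{j'c}=0$. Coordinates are pivotal independently, each with probability $\frac{k+1}{2k}$. Given the other inputs, the signs $w_c=\theta_{jc}$ on the pivotal coordinates are independent and uniform. Assign an arbitrary output to aborted runs. The number of sign errors on pivotal coordinates is then binomial with parameters $d$ and $\frac{k+1}{4k}\ge\frac14$. Hoeffding's inequality gives $\Pr_{\rm mod}[\text{good}]\le e^{-d/32}$.

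In every run of the original protocol, at least half of the groups have $B_j\le2B/k$. With \eqref{eq:guess}, this gives
\[
\frac12\le\frac2k\sum_{j=1}^k\Pr[\text{good and }B_j\le2B/k]\le2\cdot2^{2B/k}e^{-d/32}.
\]
For $d\ge100$, we conclude that $B\ge kd/80$.

\paragraph{(b)} Let $k=\lfloor\min\{n,S^2/64\}\rfloor$, and let all signs $\theta_{jc}$ be independent and uniform. Fix the randomness of the protocol. The string $\Pi$ of uploaded bits then determines $\hx$ and has entropy at most $B$. The inputs that produce a given $\Pi$ form a product set, so the $\theta_j$ are independent given $\Pi$.

Let $m_j=\E[\theta_j\mid\Pi]$. For $j\ne j'$, conditional independence gives $\E\inner{m_j}{m_{j'}}=\E\inner{\theta_j}{\theta_{j'}}=0$. Pinsker's inequality and independence of the signs give, with information measured in bits,
\[
\E\ns{\E[w\mid\Pi]}=\sum_{j,c}\E\,m_{jc}^2\le2\ln2\sum_{j,c}I(\theta_{jc};\Pi)\le2B .
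\]
Thus $\E\inner w\hx\le R\sqrt{2B}$, and this remains true after averaging over the randomness.

On the other hand, $\E\ns w=dk$ and $\E\n w^4\le3d^2k^2$, so H\"older's inequality gives $\E\n w\ge\sqrt{dk/3}$. By \eqref{eq:gap},
\[
\sqrt{k/3}-\sqrt{2B/d}\le\frac\epsilon{\beta R}\le\frac{2k}S\le\frac{\sqrt k}4 .
\]
Hence $B\ge kd/20$. \qedb

\section{Missing Proofs for the Four Lemmas}\label{app:lemmaproofs}

\subsection{Proof of Lemma~\ref{lem:step}}

Here $b:=b(s,s')=z'-z$ and $x'-y=ab/A'$. Smoothness and $A'\ge2La^2$ give
\[
A'f(x')\le A'f(y)+a\inner{\nabla f(y)}{b}+\tfrac14\ns b .
\]
Apply \eqref{eq:Y} to $(x,y)$ with weight $A$, and convexity to $(u,y)$ with weight $a$. Since $A(x-y)+a(u-y)=a(u-z)$ and $A/(2L)\ge a^2$,
\[
A'f(y)\le Af(x)+af(u)+a\inner{\nabla f(y)}{z-u}-a^2Y(x,y).
\]
The projection satisfies $a\inner g{z'-u}\le\frac12\ns{z-u}-\frac12\ns{z'-u}-\frac12\ns b$. Write $g=\nabla f(y)+\xi$. The three inequalities add up to
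\[
\Phi(s')\le\Phi(s)-\tfrac14\ns b-a^2Y(x,y)-a\inner\xi{z-u}-a\inner\xi b .
\]
By \eqref{eq:agg}, $\E\xi=0$ and $\E\ns\xi\le\lambda^2(Y(x,y)+\nu^2)$. The lemma follows from $a|\inner\xi b|\le\frac18\ns b+2a^2\ns\xi$, together with $2\lambda^2\le\lambda\le1$ and $\lambda/3\le\frac18$. \qedb

\subsection{Proof of Lemma~\ref{lem:mix}}

We have $A^+-A=(1-\lambda)(A'-A)$ and $A^+x^+-Ax=(1-\lambda)(A'x'-Ax)$. This proves $b(s,s^+)=b(s,s')$.

Apply convexity to $(x',x^+)$ with weight $(1-\lambda)A'$, and \eqref{eq:Y} to $(x,x^+)$ with weight $\lambda A$. The linear terms cancel, so
\[
A^+f(x^+)+\lambda a^2Y(x,x^+)\le(1-\lambda)A'f(x')+\lambda Af(x).
\]
Moreover,
\[
\ns{z^+-u}+\lambda(1-\lambda)\ns{z'-z}=(1-\lambda)\ns{z'-u}+\lambda\ns{z-u},
\]
and $\ns{z^+-z}\le(1-\lambda)\ns{z'-z}$. Add half of the second display to the first, and subtract $A^+f(u)$ from both sides. The term in $b$ is covered by $\frac14\le\frac{1-\lambda}3$. \qedb

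\subsection{Proof of Lemma~\ref{lem:block}}

The weight increments obey $\alpha_0=(1-\lambda)a$ and $\alpha_l=2(1-\lambda)\alpha_{l-1}$, which gives the formula for $A^+$. We prove \eqref{eq:block} by induction on $l$, for all convex $L$-smooth $f_i$ at once.

\paragraph{Reduction to $e=0$.} Replace every $f_i$ by $f_i+\inner e\cdot$. A block uses only $h$ and gradient differences, so neither its run nor $\D$ changes. The difference $\Phi(s^+)-\Phi(s)$ increases by
\[
A^+\inner e{x^+-u}-A\inner e{x-u}=\alpha_l\inner e{z-u+b(s,s^+)} .
\]
For the new functions, $h$ is the exact gradient at $x$. So we may assume $e=0$. By Lemma~\ref{lem:mix}, it then suffices to show that
\begin{equation}\label{eq:goal}
\E\Big[\Phi(s')+\tfrac\lambda3\ns{b(s,s')}\Big]\le\Phi(s)+(2^{l+1}-1)\lambda a^2\nu^2 .
\end{equation}
For $l=0$ this is Lemma~\ref{lem:step}.

\paragraph{Inductive step.} Let $l\ge1$, $b_1=b(s,s_1)$, $b_2=b(s_1,s')$ and $\xi=h_1-\nabla f(x_1)$. Given $s_1$, the vector $\xi$ has mean zero and second moment at most $\sigma_l^2(Y(x,x_1)+\nu^2)$. Apply the induction hypothesis to the first half with error $0$, and to the second half with error $\xi$. The term $\inner\xi{z_1-u}$ has mean zero, so
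\begin{equation}\label{eq:halves}
\E\Big[\Phi(s')+\D(s,s_1)+\D(s_1,s')+\alpha_{l-1}\inner\xi{b_2}\Big]\le\Phi(s)+(2^{l+1}-2)\lambda a^2\nu^2 .
\end{equation}
The vector $b_2$ depends on $\xi$, so we use Young's inequality. Since $\alpha_{l-1}\sigma_l\le\lambda a/2$,
\[
\E\big|\alpha_{l-1}\inner\xi{b_2}\big|
\le\frac\lambda{12}\E\ns{b_2}+\frac{3\alpha_{l-1}^2}\lambda\E\ns\xi
\le\frac\lambda{12}\E\ns{b_2}+\lambda a^2\big(\E Y(x,x_1)+\nu^2\big).
\]
Substituting this into \eqref{eq:halves} and dropping nonnegative terms leaves
\[
\E\Big[\Phi(s')+\lambda\Big(\tfrac14\ns{b_1}+\tfrac16\ns{b_2}+\tfrac12\ns{z_1-z}\Big)\Big]\le\Phi(s)+(2^{l+1}-1)\lambda a^2\nu^2 .
\]
Both halves add the same weight, so $b(s,s')=\frac12\big(b_1+b_2+(z_1-z)\big)$. Because $\frac13+\frac12+\frac16=1$, the Cauchy--Schwarz inequality gives
\[
\tfrac13\ns{b(s,s')}\le\tfrac1{12}\big(3\ns{b_1}+2\ns{b_2}+6\ns{z_1-z}\big).
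\]
The last two displays prove \eqref{eq:goal}. \qedb

\subsection{Proof of Lemma~\ref{lem:photon}}

For $x,x'\in\R^m$, the parallelogram identity gives
\[
\sqrt{p(x)p(x')}=p\Big(\frac{x+x'}2\Big)\exp\Big(-\frac18(x-x')^\top\Sigma^{-1}(x-x')\Big).
\]
Let $x$ and $x'$ agree outside coordinate $i$, where they equal $q$ and $q'$. Put $c=(q+q')/2$ and $r=q-q'$. Integrating out the other coordinates gives the kernel of the reduced state of variable $i$:
\[
\varrho(q,q')=\frac1{\sqrt{2\pi V}}\exp\Big(-\frac{(c-\mu_i)^2}{2V}-\frac{Wr^2}8\Big),
\qquad
\Pr[N=k]=\iint\varrho(q,q')\phi_k(q)\phi_k(q')\,dq\,dq' .
\]
For $0\le t<1$ and $\chi=\frac{1-t}{1+t}$, Mehler's formula states that, in $L^2(\R^2)$,
\[
\sum_{k\ge0}t^k\phi_k(q)\phi_k(q')=\frac1{\sqrt{2\pi(1-t^2)}}\exp\Big(-\frac{\chi c^2}2-\frac{r^2}{8\chi}\Big).
\]
Multiply by $\varrho$ and evaluate the Gaussian integrals in $c$ and $r$. With $F_y(t):=1-\frac12(t-1)(y-1)$, this gives
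\[
\E\,t^N=\frac2{1+t}\cdot\frac{\exp\big(-\frac{\chi\mu_i^2}{2(1+\chi V)}\big)}{\sqrt{(1+\chi V)(1+\chi W)}}
=\frac1{\sqrt{F_V(t)F_W(t)}}\exp\Big(\frac{(t-1)\mu_i^2}{4F_V(t)}\Big).
\]
For $V\in[\frac12,1]$ and $W\in[1,2]$, neither $F_V$ nor $F_W$ vanishes in the complex disc $|t|<3$. The right side is therefore analytic in this disc. Its Taylor series $\sum_k\Pr[N=k]\,t^k$ converges there, so the identity also holds at $t=2$. Finally, $F_V(2)\ge1$ and $F_W(2)=1-\frac{W-1}2\ge e^{-(W-1)}$, which gives the claim. \qedb

\end{document}
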